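# Recursion Schemes, the U Quantifier, and Infinite Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking of higher-order recursion schemes is known to be decidable for MSO with the unbounding quantifier $\mathsf U$, as long as the parameters of $\mathsf U$ are finite sets. We ask which infinite parameters can be allowed, assuming that the quantifiers introducing them have no free unrestricted set variables. We prove that for safe schemes one can allow finite unions of infinite branches. In particular, weak MSO+U with path quantifiers is decidable on trees generated by safe schemes. For unsafe schemes of order 4, model checking a fixed sentence of this logic is undecidable.

We then classify all families of parameters that are MSO-definable in the unlabeled binary tree. Countable families give decidability for all schemes. Families that shatter an infinite set give undecidability already for the unlabeled tree. Every other family gives decidability for safe schemes and undecidability for general schemes.

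## 1. Introduction

*Higher-order recursion schemes* (*schemes*, for short) are simply typed functional programs that generate infinite trees. They model the control flow of higher-order programs, and their trees have decidable MSO theories. This was first proved for *safe* schemes [KNU02], which correspond to higher-order pushdown automata and to the Caucal hierarchy [Cau02, CW03], and later for all schemes [Ong06].

MSO cannot say that a quantity is bounded. For this purpose Bojańczyk [Boj04] introduced the quantifier $\mathsf U$: the formula $\mathsf UF.\varphi$ holds when arbitrarily large finite sets $F$ satisfy $\varphi$. The full logic MSO+U is undecidable over $(\mathbb N,<)$ [BPT16]. Parys [Par20] showed that it is enough to restrict the *parameters* of $\mathsf U$, that is, the other free variables of $\varphi$. If they range over finite sets, the resulting logic MSO+U$^{\mathsf{fin}}$ can be model-checked on all schemes.

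Under this restriction $\mathsf U$ cannot refer to a quantified infinite execution. A typical property needing this is "along some execution the buffer stays bounded, but the waiting times do not". Such properties are expressible in WMSO+UP, the weak logic with $\mathsf U$ and quantification over paths. Its satisfiability is decidable [Boj14], so it can be model-checked on regular trees. We know of no earlier result for schemes.

In this paper we determine which parameters can be allowed. For a family $\mathcal C$ of sets of nodes, the logic MSO+U$^{\mathcal C}$ has quantifiers over arbitrary sets, over finite sets, and over members of $\mathcal C$. Both $\mathsf U$ and the quantifier over $\mathcal C$ may be used only when all free variables range over finite sets or over $\mathcal C$. A *bundle* is a union of finitely many infinite branches. The logic for bundles, MSO+U$^{\mathsf{bun}}$, contains both MSO+U$^{\mathsf{fin}}$ and WMSO+UP. Our main result is the following.

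**Theorem 1.1.** *Given a safe scheme and a sentence of MSO+U$^{\mathsf{bun}}$, one can decide whether the generated tree satisfies the sentence. In particular, WMSO+UP is decidable on trees generated by safe schemes.*

Unlike for MSO and MSO+U$^{\mathsf{fin}}$, the safety assumption cannot be removed.

**Theorem 1.2.** *There is a WMSO+UP sentence $\Phi$, with a single path quantifier and a single $\mathsf U$, for which it is undecidable whether the tree generated by a given scheme of order 4 satisfies $\Phi$.*

These two theorems lead to a classification. We say that $\mathcal C$ *shatters* a set $S$ if every subset of $S$ has the form $X\cap S$ with $X\in\mathcal C$.

**Theorem 1.3.** *Let $\mathcal C$ be a family of subsets of $\{1,2\}^*$ defined by an MSO formula over the unlabeled binary tree. Exactly one of the following holds, and one can decide which.*

1. *$\mathcal C$ is countable. Then model checking of MSO+U$^{\mathcal C}$ is decidable for all schemes.*
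2. *$\mathcal C$ is uncountable and shatters no infinite set. Then it is decidable for safe schemes, and undecidable for schemes of order 4.*
3. *$\mathcal C$ shatters an infinite set. Then it is undecidable already for the unlabeled tree.*

Finite sets fall under (1). Branches, paths and bundles fall under (2). Chains, antichains and prefix-closed sets fall under (3). The proof shows that, within this classification, finite sets are the most general decidable choice for all schemes, and bundles are the most general one for safe schemes.

Besides [Par20, Boj14], two earlier results are close to Theorem 1.1. Badyl and Parys [BP24] extend $\mathsf U$ to tuples of sets, still with finite parameters. Barozzini, Clemente, Colcombet and Parys [BCCP20] model-check safe schemes against alternating B-automata, which ask whether some number bounds all counters. Our additional difficulty is that, on a single branch, some quantities must respect an unknown bound while others exceed every bound.

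We depend on several existing ideas. The reduction of the order of a safe scheme comes from [KNU02], and its combination with two-way B-automata [BCKPV14] comes from [BCCP20]. Automata with both bounded and unbounded counters are used in [Boj14]. Evaluating a formula by successively annotating the tree follows [Par20]. Estimating the number of leaves of a tree by counting branching nodes on one branch is familiar from the diagonal problem [CPSW16]. The proof of Theorem 1.2 uses complementary counters, as is usual for unreliable machines [May03]. The proof of Theorem 1.3 adapts arguments on cardinality quantifiers [KL08, BKR10].

Section 2 fixes the definitions. Section 3 introduces comb automata and evaluates them on safe schemes. Theorems 1.1, 1.2 and 1.3 are proved in Sections 4, 5 and 6. Section 7 gives some extensions.

## 2. Preliminaries

**Trees and schemes.** A *tree* is a function $T\colon\{1,2\}^*\to\Sigma$ with $\Sigma$ finite. We write $T{\restriction}u$ for the subtree at $u$, and use the same notation for sets of nodes. A *branch* is the set of finite prefixes of a word in $\{1,2\}^\omega$. An *expansion* of $T$ is a tree over some $\Sigma\times\Sigma'$ that projects to $T$. It *marks* a set of nodes if membership can be read from the label. Formulae and automata for $T$ apply to expansions by ignoring the new component.

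Schemes are defined as in [Par20], with node constructors $a\langle K_1,K_2\rangle$. The ground sort $\mathsf o$ has order 0, and $\mathrm{ord}(\sigma\to\tau)=\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\tau))$. The order of a scheme is the greatest order of a nonterminal. We consider schemes generating trees in the above sense. Other arities can be encoded by fixed binary contexts, and divergence can be eliminated, without affecting order or safety (see [BCCP20, Section 2]).

Safety [KNU02] says, roughly, that no argument contains a variable of order lower than its own. Let $\mathcal S_n$ be the class of trees generated by safe schemes of order at most $n$. Its members are always presented by such schemes. Their MSO theories are decidable, and beyond this we only need Fact 2.1 below.

A *walking transducer* $W$ has finitely many states, one of them initial. Depending on its state and on the current label, it does one of two things:

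- it makes a silent move to a child, to the parent, or in place, and changes its state; or
- it outputs a letter and generates the two subtrees below it from the current node, in two specified states.

When started in the root of $T$ it generates a tree $W(T)$, provided that it never diverges or leaves $T$.

**Fact 2.1** ([KNU02, Cau02, CW03]; see also [BCCP20, Section 3]). *The following hold effectively.*

- *(a) $\mathcal S_0$ is the class of regular trees.*
- *(b) If $T\in\mathcal S_n$, then the expansion of $T$ marking an MSO-definable set of nodes is in $\mathcal S_n$.*
- *(c) $\mathcal S_{n+1}$ consists of the trees $W(T)$ with $T\in\mathcal S_n$.*

**Types.** The *$q$-type* of a tree with distinguished sets is its MSO theory of quantifier rank $q$. There are finitely many $q$-types, and each is MSO-definable.

**Fact 2.2** (composition; [She75], see also [BKR10]).

- *(a) The $q$-type of a tree does not change if subtrees at pairwise incomparable nodes are replaced by subtrees of the same $q$-types. The same holds for replacing the part on one side of an edge, where the endpoint of the edge is distinguished.*
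- *(b) Every MSO property of a tree with distinguished sets and a branch is effectively recognized by a Büchi automaton. At each node of the branch the automaton reads the label, the membership in the sets, the direction taken, and the $q$-type of the other child's subtree, for a computable $q$.*

**The logic MSO+U$^{\mathcal C}$.** Variables $Z$ range over arbitrary sets, variables $F$ over finite sets, and variables $P$ over $\mathcal C$. With $X,Y$ of any kind, the formulae are
$$a(X)\mid X\subseteq Y\mid \mathrm{child}_i(X,Y)\mid\varphi\wedge\varphi'\mid\neg\varphi\mid\exists Z.\varphi\mid\exists_{\mathsf{fin}}F.\varphi\mid\exists_{\mathcal C}P.\varphi\mid\mathsf UF.\varphi .$$
The last two constructs are allowed only if no variable of the first kind is free in $\varphi$. The formula $a(X)$ says that all nodes of $X$ are labeled $a$. The formula $\mathrm{child}_i(X,Y)$ says that $X=\{u\}$ and $Y=\{ui\}$ for some $u$. Nodes are represented by finite singletons.

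Omitting $\exists_{\mathcal C}$ gives MSO+U$^{\mathsf{fin}}$. A path in the sense of [Boj14] is either finite or a branch minus a finite set. Hence WMSO+UP is contained in MSO+U$^{\mathsf{bun}}$.

**B-automata.** A counter has three actions, ordered $\mathtt n<\mathtt i<\mathtt r$: do nothing, increment, and reset. The *value* $\mathrm{val}(w)$ of a sequence of actions is the supremum of the number of increments in a factor without resets. It is invariant under reversal. The *summary* of a finite sequence is its greatest action. If $w=w_1w_2\cdots$ with all $w_j$ finite, and $s$ is the sequence of their summaries, then
$$\mathrm{val}(s)\le \mathrm{val}(w)\le(\mathrm{val}(s)+2)\cdot\sup_j \mathrm{val}(w_j).\tag{1}$$

A *two-way B-automaton* is a two-way alternating parity automaton whose moves also perform actions on finitely many counters. Its *value* from a node is the least $N$ for which Eve can satisfy the parity condition while keeping all counters at most $N$. The value is $\infty$ if there is no such $N$. The automaton is *one-way* if every move goes to a child.

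We call such an automaton a *test*, and write $t(u)$ for the value of a test $t$ from $u$. Tests, as well as one-way tests, are closed under minimum, maximum, and evaluation at a given child. They can check labels, returning $0$ or $\infty$.

Throughout, $\alpha$ stands for a nondecreasing function $\mathbb N\to\mathbb N$. It depends only on the automata under consideration, and may change from one statement to another.

**Fact 2.3** ([BCKPV14, Theorem 6]). *For every test one can compute a one-way test such that, on all trees, if one of them has value at most $N$ from the root, then the other has value at most $\alpha(N)$ from the root.*

**Fact 2.4** (history-determinism; [Col09, CL10, CF16]). *Let $f$ be the value function of a one-way alternating B-automaton on finite words. One can compute a nondeterministic B-automaton with two properties.*

- *An accepting run of value at most $N$ on $w$ implies $f(w)\le\alpha(N)$.*
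- *For every $N$, transitions can be chosen as a function of the letters read so far, so that every $w$ with $f(w)\le N$ gets an accepting run of value at most $\alpha(N)$.*

**Fact 2.5** ([BCCP20, Fact 2.6]). *It is decidable whether a test has a finite value from the root of a given regular tree.*

## 3. Comb automata

A comb automaton guesses one infinite walk, called the spine, together with finite walks starting from it, called teeth. It has finitely many states and counters, and every counter has a *color* in $\{0,\dots,k\}$. It also has two finite sets of transitions, $\Delta_s$ for the spine and $\Delta_t$ for the teeth.

A transition $(p,t,x,d,q)$ consists of a source state $p$, a test $t$, a tuple $x$ of counter actions, a direction $d\in\{1,2,\circlearrowleft,\uparrow\}$, and a target state $q$. It gives a *step* from a configuration $(u,p)$ to $(u',q)$, where $u'$ is the node in direction $d$ from $u$. A *walk* is a sequence of consecutive steps.

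For a walk $\rho$, let $\mathrm{val}_c(\rho)$ be the greatest value on $\rho$ of a counter of color $c$. The *cost* of $\rho$ is the supremum of $\mathrm{val}_0(\rho)$ and of the numbers $t(u)$ over its steps. A *spine* is an infinite $\Delta_s$-walk, and a *tooth* is a finite $\Delta_t$-walk.

A spine $\rho$ is *accepting with bound $N\in\mathbb N$* if its cost is at most $N$ and, for every color $c\ge1$, one of the following holds:

- $\mathrm{val}_c(\rho)=\infty$; or
- for every $m$, there are infinitely many positions of $\rho$ at which some tooth $\tau$ starts that has cost at most $N$ and $\mathrm{val}_c(\tau)\ge m$.

The automaton *accepts from* a configuration if some spine starting there is accepting with some bound. Acceptance of a spine is preserved by removing a prefix, and by adding a finite prefix of finite cost.

In our constructions, copies of counters keep their colors. Counters that are not mentioned are left unchanged.

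**Example 3.1.** A Büchi condition on the spine can be expressed by an additional color with one counter. The counter is incremented in accepting states of the spine and is otherwise untouched.

A class of comb automata is *$n$-reflective* if, given an automaton in the class and $T\in\mathcal S_n$, one can compute an expansion of $T$ in $\mathcal S_n$ that marks, for each state $p$, the nodes $u$ such that the automaton accepts from $(u,p)$.

**Lemma 3.2.** *Comb automata are $n$-reflective for every $n$.*

The rest of this section proves Lemma 3.2. A set of transitions, or a walk, is *descending* if it does not use $\uparrow$. We consider three increasingly restricted classes of automata:

- automata *with descending spine*, where $\Delta_s$ is descending;
- *descending* automata, where both $\Delta_s$ and $\Delta_t$ are descending;
- *one-way* automata, which are descending and use only one-way tests.

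Suppose that one of these classes is $n$-reflective, and $t$ is a test allowed in it. Then we can mark the nodes where $t$ is finite, using an automaton that performs $t$ and then idles forever. Once the relevant tests are marked, reachability by a finite walk of finite cost is MSO-definable.

**Loops.** Fix a finite set $\Delta$ of transitions. A *loop at $u$* is a nonempty finite $\Delta$-walk from $u$ to $u$ that stays in the subtree of $u$. Its *profile* $\theta=(p,x,q)$ consists of its first state, the summaries of all counters, and its last state. We call such a loop a $\theta$-loop.

Every loop has one of the following forms:

- a stationary step;
- two consecutive loops;
- a step to a child, then possibly a loop at that child, then a step back.

Thus every profile has a finite list of *rules*. A rule is a sequence of at most three *items*, each a transition or a profile, of one of these forms and with matching states and summaries. Every loop has a parse tree whose leaves are steps.

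For a vertex $y$ of a parse tree, consider the siblings of $y$ and of its ancestors. Let $L(y)$ list the summaries of those lying to the left of $y$, from the top down. Define $R(y)$ likewise for those lying to the right. Fix a counter, and let $m$ be its greatest value on the words $L(y)$ and $R(y)$ for inner vertices $y$. Then its value on the loop $\lambda$ satisfies
$$m\le \mathrm{val}(\lambda)\le 2+2(m+2)\,4^{m+2}.\tag{2}$$

The lower bound follows from (1). For the upper bound, note that $m'=m+2$ bounds the values of $L(y)$ and $R(y)$ also for leaves $y$. Take a vertex whose yield has no reset, and delete from its parse tree all vertices whose yield has no increment. On each remaining branch at most $2m'$ siblings survive, so at most $4^{m'}$ leaves survive.

Now a reset-free factor of $\lambda$ consists of its end leaves $y,y'$, of pieces forming a factor of $R(y)$, and of pieces forming a factor of $L(y')$. At most $2m'$ of these pieces contain an increment. This proves (2).

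We define a test $\ell_\theta$ by the following game. Eve chooses a rule for $\theta$, and Adam chooses one of its items.

- If the item is a transition, the play continues as the test of that transition, at its source node.
- If the item is a profile, the play continues from that profile, at the corresponding node. The summary of its left neighbor in the rule, if any, is applied to a left copy of the counters of color 0. The summary of its right neighbor is applied to a right copy.

Eve loses if profiles are chosen forever.

We also define a descending set of transitions $\Delta^{\downarrow}$, using new states $[\theta]$ and left and right copies of *all* counters. From $[\theta]$, a transition chooses a rule and one of its items, and moves to the node of that item. Its test is the maximum of the tests of all items of the rule, each evaluated at the node of the item, where the test of a profile $\theta'$ is $\ell_{\theta'}$.

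- If the chosen item is a profile $\theta'$, the transition enters $[\theta']$ and updates the two copies as above.
- If the chosen item is a transition, it enters the source state of that transition. We call this an *exit*.

A finite $\Delta^\downarrow$-walk is called a *descent*.

**Lemma 3.3.**

- *(a) If some $\theta$-loop at $u$ has cost at most $N$, then $\ell_\theta(u)\le N$. If $\ell_\theta(u)\le N$, then some $\theta$-loop at $u$ has cost at most $\alpha(N)$.*
- *(b) Let $\lambda$ be a $\theta$-loop at $u$ of cost at most $N$. The source of every step of $\lambda$ is reached from $(u,[\theta])$ by a descent of cost at most $N$. For every color $c$, some descent $\delta$ from $(u,[\theta])$ without an exit has cost at most $N$ and satisfies $\mathrm{val}_c(\lambda)\le\alpha(\mathrm{val}_c(\delta))$.*
- *(c) Let $\ell_\theta(u)\le N$, and let $\delta$ be a descent from $(u,[\theta])$ of cost at most $N$. Then there is a $\theta$-loop $\lambda$ at $u$ of cost at most $\alpha(N)$, with $\mathrm{val}_c(\lambda)\ge \mathrm{val}_c(\delta)$ for all $c$. If $\delta$ ends with an exit, then $\lambda$ visits the last configuration of $\delta$.*

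*Proof.* (a) A parse tree gives a strategy for Eve. Conversely, a winning strategy gives a parse tree, which is finite by König's lemma. The bounds follow from (2).

(b) Follow a branch of a parse tree of $\lambda$. Its subloops have cost at most $N$, so all tests are at most $N$ by (a). The claims about counters follow from (2).

(c) The descent describes a partial parse tree. Each unexpanded profile in it has test value at most $N$, so we can replace it by a loop given by (a). The resulting loop consists of the pieces to the left of the descent, at most three middle pieces, and the pieces to the right. Apply (1) to the left part and to the right part. ∎

**Straightening the spine.** We first remove upward moves from the spine.

**Lemma 3.4.** *If automata with descending spine are $n$-reflective, then so are all comb automata.*

*Proof.* Given $\mathcal A$, we use the above constructions for $\Delta_s$ to build an automaton $\mathcal A'$. Its spine may use the transitions of $\Delta_s$ that go to a child. For each $\theta=(p,x,q)$ it may also use a *shortcut*. This consists of two stationary transitions $p\to[\theta]\to q$, the first of which has test $\ell_\theta$ and actions $x$. The tooth transitions of $\mathcal A'$ are $\Delta_t\cup\Delta_s^\downarrow$. So a tooth from $[\theta]$ is a descent, possibly followed by a tooth of $\mathcal A$.

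We claim that $\mathcal A$ accepts from a configuration $\gamma$ if and only if a finite $\Delta_s$-walk of finite cost leads from $\gamma$ to a configuration from which $\mathcal A'$ accepts. The lemma then follows by Fact 2.1(b).

Let $\rho$ be a spine of $\mathcal A$ that is accepting with bound $N$. Call a position *low* if the rest of $\rho$ stays in the subtree of the current node. Every suffix contains a low position, namely one of minimal depth. Between two consecutive low positions there is either a loop or a single step to a child. Remove the prefix before the first low position, and replace the loops by shortcuts. By (1) and Lemma 3.3(a), the resulting spine $\rho'$ has cost at most $N$.

Consider a color $c\ge1$. If $c$ is witnessed by teeth of $\rho$, then Lemma 3.3(b) extends those starting inside loops to teeth of $\rho'$. If $\mathrm{val}_c(\rho)=\infty$, then by (1) either $\mathrm{val}_c(\rho')=\infty$, or the loops have unbounded $c$-values. In the latter case Lemma 3.3(b) provides the required teeth. So $\rho'$ is accepting.

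Conversely, let $\rho'$ be an accepting spine of $\mathcal A'$. For each $c\ge1$ with $\mathrm{val}_c(\rho')<\infty$ and each $m\ge1$, choose a tooth $\tau_{c,m}$ of $c$-value at least $m$, with cost within the bound of $\rho'$. We can choose all these teeth at *pairwise distinct* positions, since each has infinitely many possible positions.

Replace every shortcut by a loop. If a chosen tooth starts in the shortcut, apply Lemma 3.3(c) to its descent, and otherwise use Lemma 3.3(a). By (1), the resulting spine $\rho$ has finite cost, and $\mathrm{val}_c(\rho)\ge \mathrm{val}_c(\rho')$ for all $c$.

The value of $\tau_{c,m}$ is attained either in its descent or in its $\Delta_t$-part, since they use disjoint counters. In the first case $\mathrm{val}_c(\rho)\ge m$. In the second case the $\Delta_t$-part is a tooth starting on $\rho$, and the starting positions of these teeth tend to infinity. Hence $\rho$ is accepting. ∎

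**Straightening the teeth.** A tooth may climb far above its starting point. We simulate this climb in reverse, while the spine passes through the same nodes.

**Lemma 3.5.** *If descending automata are $n$-reflective, then so are automata with descending spine.*

*Proof.* Let $\mathcal A$ have a descending spine. Call a tooth *bent* if it consists of a *rising part*, which uses only $\uparrow$ and $\circlearrowleft$, followed by a descending part. The node where the rising part ends is its *top*.

*Step 1: bent teeth suffice.* Use the loop constructions for $\Delta_t$. Add to $\Delta_t$ all transitions of $\Delta_t^\downarrow$ except the exits. For every $\theta=(p,x,q)$ add also two stationary transitions with test $\ell_\theta$: a shortcut from $p$ to $q$ with actions $x$, and a transition from $p$ to $[\theta]$.

By (1) and Lemma 3.3(a,c), a new tooth of cost at most $N$ from an old state expands to an old tooth. The old tooth has cost at most $\alpha(N)$, and its values are at least as large.

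Conversely, cut an old tooth $\tau$ of cost at most $N$ at a position of minimal depth. The first part splits into loops and upward steps, and the second into loops and downward steps. Replacing the loops by shortcuts gives a bent tooth. We may also stop before any of the loops and append a descent from Lemma 3.3(b), which again gives a bent tooth. By (1), one of these bent teeth $\tau'$ satisfies $\mathrm{val}_c(\tau)\le\alpha(\mathrm{val}_c(\tau'))$. All of them have cost at most $N$.

The enlarged automaton therefore has the same accepting spines, and their acceptance is always witnessed by bent teeth. From now on $\mathcal A$ denotes this automaton.

*Step 2: a new test.* Call a configuration *$c$-rich* if, for some $N$, the descending teeth of cost at most $N$ starting there have unbounded $c$-values. This is acceptance by a descending automaton whose spine idles. So we can mark the $c$-rich configurations, and we also mark the root.

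Let $b_{c,p}(u)$ be the least $N$ such that a tooth of cost at most $N$ leads from $(u,p)$ to a $c$-rich configuration *at depth at most $N$*. This is the value of a test. Eve chooses the tooth, which must be finite, and Adam may switch to the test of any of its steps. At the end the play climbs to the root, incrementing a fresh counter.

*Step 3: a descending automaton $\mathcal A'$.* Its spine simulates a spine of $\mathcal A$, together with at most one *thread* at a time. A thread has a state of $\mathcal A$ and its own copy of the counters. It *undoes* a tooth transition by passing from its target state to its source state, performing its actions on the copy, and applying its test at its source node. The spine of $\mathcal A'$ can do the following:

- start a thread in any state, if there is none, resetting the copy;
- let the thread undo a stationary transition;
- make a step of $\mathcal A$; if this step goes from $v$ to a child $vi$ and a thread is present, the thread simultaneously undoes an upward transition from $vi$ to $v$;
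- end the thread, if its state equals the simulated state of $\mathcal A$.

An additional color requires infinitely many steps of $\mathcal A$ made without a thread. The teeth of $\mathcal A'$ are of two kinds:

- (i) immediately after a thread starts in state $q$ at $v$, any descending tooth of $\mathcal A$ from $(v,q)$;
- (ii) whenever the simulated state is $p$, a step with test $b_{c,p}$, followed by any number of stationary increments of a fresh counter of color $c$.

We show that $\mathcal A'$ accepts from $(u,p)$ without a thread if and only if $\mathcal A$ accepts from $(u,p)$.

Suppose that $\mathcal A'$ accepts with bound $N$, and let $\rho$ be the simulated spine. It is infinite, and every thread ends. A thread read backwards is a tooth of $\rho$ of cost at most $N$. It can be extended by a tooth of kind (i), at total cost at most $2N$. Only finitely many threads end at each position of $\rho$. This handles the colors witnessed by threads or by teeth of kind (i).

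Now suppose that teeth of kind (ii) witness $c$. There are only finitely many $c$-rich configurations at depth at most $N$, so a single bound $N'$ witnesses the richness of all of them. Hence infinitely many positions of $\rho$ have teeth of cost at most $N+N'$ with unbounded $c$-values. Thus $\rho$ is accepting.

Conversely, let $\rho$ be accepting with bound $N$ and bent teeth. Consider a color $c\ge1$ with $\mathrm{val}_c(\rho)<\infty$. Call it *deep* if, for all $d$ and $m$, some bent tooth of $\rho$ has cost at most $N$, has $c$-value at least $m$, and stays at depth at least $d$.

Suppose that $c$ is not deep, as witnessed by $d$ and $m_0$. Take bent teeth $\tau_m$ of cost at most $N$ and $c$-value at least $m$, at distinct positions. For $m\ge m_0$, the tooth $\tau_m$ visits depth less than $d$, and its part before the first such visit has value at most $m_0$. The remainder consists of fewer than $d$ upward steps and at most $d$ descending walks, each starting at depth less than $d$. One of these walks has a value that tends to infinity with $m$.

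For infinitely many $m$ this walk starts in the same configuration, which is therefore $c$-rich. At the starting positions of these $\tau_m$, the test $b_{c,p}$ is at most $\max(N,d)$. So teeth of kind (ii) witness $c$.

If there are deep colors, choose bent teeth $\sigma_1,\sigma_2,\dots$ of $\rho$ of cost at most $N$. They serve the deep colors in turn, and $\sigma_j$ has value at least $j$ in the color it serves. We require the top of $\sigma_1$ to be deeper than the start of $\rho$, and the top of $\sigma_{j+1}$ to be deeper than the start of $\sigma_j$.

Since $\rho$ is descending, it traverses the rising parts of these teeth in reverse, during disjoint periods. Simulate each rising part by a thread. Either the thread, or the tooth of kind (i) formed by the descending part, has at least half the value of $\sigma_j$. Hence $\mathcal A'$ accepts. ∎

**Straightening the tests.** It remains to deal with tests that look above the current node.

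**Lemma 3.6.** *If one-way automata are $n$-reflective, then so are descending automata.*

*Proof.* For a test $t$ we construct the following:

- a set $H$ of transitions with directions $1,2$, one-way tests, and counters of color 0;
- an initial state $h_0$;
- a one-way test $t^h$ for each state $h$ of $H$.

They will have two properties on every tree.

- (i) If an $H$-walk of cost at most $N$ leads from $(\varepsilon,h_0)$ to $(u,h)$, and $t^h(u)\le N$, then $t(u)\le\alpha(N)$.
- (ii) For every $N$ one can choose states $h_u$, with $h_\varepsilon=h_0$, and steps from $(u,h_u)$ to each $(ui,h_{ui})$, as follows. All walks made of these steps have cost at most $\alpha(N)$, and $t(u)\le N$ implies $t^{h_u}(u)\le\alpha(N)$.

On a tree with one flagged node $u$, a two-way automaton can go from the root to $u$ and run $t$ there. Let $\mathcal B$ be the one-way automaton obtained from it by Fact 2.3. For a state $q$ of $\mathcal B$, let $a_q(v)$ be the value from $q$ on $T{\restriction}v$ without a flag. Let $a'_q(v)$ be the value with the flag at $v$. Both are one-way tests.

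Describe $u$ by a word. For each proper ancestor of $u$, the word has a letter giving the label, the direction towards $u$, and a set of states *claimed* for the other child. The last letter is a set of states claimed for $u$.

An alternating B-automaton on such words simulates $\mathcal B$ along the path to $u$. When the play leaves the path or reaches $u$, Eve wins if and only if the current state is claimed. Let $f$ be its value function. If the tests $a_q$ and $a'_q$ of all claimed states are at most $N$, then the value of $\mathcal B$ is at most $f+N$. If the value of $\mathcal B$ is at most $N$, and we claim exactly the states whose tests are at most $N$, then $f\le N$.

Apply Fact 2.4 to $f$. A transition of $H$ simulates a transition of the resulting automaton. It checks the label, applies the tests $a_q$ of the claimed states at the other child, and moves in the given direction. We add a sink state, which can be entered and kept at no cost. Let $t^h$ be the minimum of $\max_{q\in S}a'_q$ over those last letters $S$ that lead from $h$ to acceptance. For the sink we put $t^h=\infty$. Property (i) follows.

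For (ii), let $N_1$ be the bound given by Fact 2.3 for $N$. Claim exactly the states whose tests are at most $N_1$, and use the choice of transitions given by Fact 2.4 for $N_1$. Enter the sink upon entering a subtree that has no node $u$ with $t(u)\le N$. Until then, every walk from the root is a prefix of an accepting run of value at most $\alpha(N_1)$. This proves (ii).

Now let $\mathcal A$ be descending. By taking a product, we may assume that one $H$ serves all its tests. The one-way automaton $\mathcal A'$ runs $H$ along with every downward step of $\mathcal A$, in the spine and in the teeth. It replaces each test $t$ by $t^h$, where $h$ is the current state of $H$.

Then $\mathcal A$ accepts from $(u,p)$ if and only if, for some $h$, an $H$-walk of finite cost leads from $(\varepsilon,h_0)$ to $(u,h)$ and $\mathcal A'$ accepts from $(u,(p,h))$. The "only if" direction is (ii). For the "if" direction, let $N_0$ be the cost of the initial walk, and $N$ the bound for $\mathcal A'$. The $H$-walk from the root to any position of the spine, or of a witnessing tooth, has cost at most $N_0+2N$. So (i) bounds all original tests uniformly. We conclude by Fact 2.1(b). ∎

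*Proof of Lemma 3.2.* By Lemmata 3.4–3.6, it suffices to show that one-way automata are $0$-reflective, and that they are $(n+1)$-reflective whenever all comb automata are $n$-reflective.

On a regular tree, identify nodes with equal subtrees. A one-way automaton then has finitely many configurations. By Fact 2.5 we can delete the steps whose test is infinite. The remaining tests have a common bound and can be ignored.

A configuration is $c$-rich if and only if tooth transitions lead from it to a cycle with two properties:

- it increments, and does not reset, some counter of color $c$;
- it resets every counter of color 0 that it increments.

Indeed, such a cycle can be pumped. Conversely, a tooth of bounded cost and large value contains such a cycle, between two positions with equal configurations and equal contents of the counters of color 0. So richness is decidable.

As there are finitely many configurations, teeth witness $c$ for some bound exactly when the spine visits $c$-rich configurations infinitely often. The accepting spines thus form a WMSO+U-definable set of infinite words over the finite set of steps. Its emptiness is decidable [Boj11]. Acceptance depends only on the subtree, so the expansion is regular.

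For the induction step, write the given tree as $W(T)$ with $T\in\mathcal S_n$, using Fact 2.1(c). Let $\mathcal A$ be a one-way automaton. We simulate it by a comb automaton on $T$ whose states are pairs of a state of $\mathcal A$ and a state of $W$. Both the spine and the teeth follow the silent moves of $W$. When $W$ outputs a letter, they perform a transition of $\mathcal A$ and, if it goes to a child, pass to the corresponding state of $W$. One-way tests on $W(T)$ become two-way tests on $T$ in the same manner.

Every sequence of silent moves is finite, so the simulation preserves costs, values and acceptance. Mark its acceptance sets in $T$, and let $W$ copy the relevant marks to its output. By Fact 2.1(c), this gives the required expansion in $\mathcal S_{n+1}$. ∎

## 4. Proof of the main theorem

We first show that the sizes of definable sets can be estimated by walks.

**Lemma 4.1.** *Let $\xi(F,z)$ be an MSO formula, and let $h(z)$ be the supremum of $|F|$ over finite $F$ satisfying $\xi(F,z)$, with $\sup\emptyset=0$. After marking some MSO-definable sets, one can construct transitions with one counter, whose tests only check labels, and a state $s$, with the following property. The supremum $g(z)$ of the values of walks from $(z,s)$ satisfies*
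$$g(z)\le h(z)\le3\cdot2^{g(z)}.$$
*Moreover, $g$ is the value of a test.*

*Proof.* Let $q$ be the rank of $\xi$. An oriented edge $e$ splits the tree into the part *behind* it and the part *ahead* of it. The walk follows a simple path from $z$. It remembers the next edge $e$, and a $q$-type $\sigma$ of the part behind $e$, with $F$ and $z$ distinguished.

It may begin with $(e,\sigma)$ if $e$ leaves $z$ and some finite $F$ with $\xi(F,z)$ has type $\sigma$ behind $e$. It may pass from $(e,\sigma)$ to $(e',\sigma')$, where $e'$ continues $e$, if there are a node $z'$ behind $e$ and a finite $F'$ such that:

- $\xi(F',z')$ holds; and
- $(F',z')$ has types $\sigma$ and $\sigma'$ behind $e$ and $e'$, respectively.

It may increment the counter if, in addition, $F'$ has an element behind $e'$ that is not behind $e$. All these conditions are MSO-definable, so they can be marked.

Along any walk we maintain a finite $F$ that satisfies $\xi(F,z)$, has the current type behind the current edge, and has there at least as many elements as there have been increments. At each step we keep $F$ behind $e$ and use $F'$ ahead of $e$. This is correct by Fact 2.2(a). Thus $g\le h$.

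Conversely, given $F$, always choose the edge with the most elements of $F$ ahead of it, until none remain. Initially at least $(|F|-1)/3$ elements are ahead. Whenever their number drops from $m$ to $m'$, the walk can increment, and $m\le2m'+1$. Hence $|F|\le3\cdot2^{g(z)}$.

The test for $g$ lets Adam choose the walk. Eve wins every play, subject to the bound on the counter. ∎

In particular, in a tree from $\mathcal S_n$ we can mark the nodes $z$ satisfying $\mathsf UF.\xi(F,z)$, since these are the nodes where $g$ is infinite.

A *$\mathsf U$-property* is a set of branches of the form $\{\pi\mid \mathsf UF.\psi(F,\pi)\}$, where $\psi$ is an MSO formula. Given $\mathsf U$-properties $A_1,\dots,A_k$, the *signature* of $\pi$ is $\{j\mid\pi\in A_j\}$. The *$q$-type of $\pi$ at* $v\in\pi$ is that of $(T{\restriction}v,\pi{\restriction}v)$.

**Lemma 4.2.** *Given $T\in\mathcal S_n$, $\mathsf U$-properties $A_1,\dots,A_k$, a signature $J$, and a $q$-type $\sigma$, one can compute an expansion in $\mathcal S_n$ that marks the nodes $v$ such that some branch through $v$ has signature $J$ and type $\sigma$ at $v$.*

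*Proof.* Let $\psi_j$ define $A_j$. By refining $\sigma$, we may assume that $q$ is at least the rank of every $\psi_j$. For a $q$-type $\tau$, let $h_{j,\tau}(z)$ be the supremum of $|F|$ over the finite sets $F$ such that:

- $F$ is disjoint from the subtree of $z$; and
- $\psi_j(F,\pi')$ holds for some branch $\pi'$ through $z$ that has type $\tau$ at $z$.

Let $g_{j,\tau}$ be the corresponding function from Lemma 4.1.

Consider a branch $\pi$, and let $\tau_z$ be its type at $z$. By Fact 2.2(a), in the definition of $h_{j,\tau_z}(z)$ we may take $\pi'=\pi$. So this number is nondecreasing along $\pi$, and it tends to infinity exactly when $\pi\in A_j$. Consequently, $g_{j,\tau_z}(z)$ tends to infinity if $\pi\in A_j$, and is bounded otherwise.

We build a comb automaton whose spine goes down from $v$, guessing $\pi$ and the types $\tau_z$, with $\tau_v=\sigma$. It verifies these types using Fact 2.2(b) and Example 3.1, after the types of all subtrees have been marked. For $j\notin J$, it applies the test $g_{j,\tau_z}$ at every node $z$. For $j\in J$, it has a color $j$, whose teeth at $z$ are the walks defining $g_{j,\tau_z}(z)$. It accepts exactly when the required branch exists. Apply Lemma 3.2. ∎

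For a bundle $P$ and a $\mathsf U$-property $A$, let $P^A$ be the union of those branches of $P$ that belong to $A$. The next lemma says that these sub-bundles are all that a formula can see beyond MSO.

**Lemma 4.3.** *Let $\varphi$ be a formula of MSO+U$^{\mathsf{bun}}$, and let $T\in\mathcal S_n$. One can compute an expansion $T^+\in\mathcal S_n$, $\mathsf U$-properties $A_1,\dots,A_k$ over $T^+$, and an MSO formula $\varphi^*$ with the following property. Under every valuation, $\varphi$ holds in $T$ if and only if $\varphi^*$ holds in $T^+$. The parameters of $\varphi^*$ are the free variables of $\varphi$, together with the sets $P^{A_j}$ for its free bundle variables $P$.*

*Proof.* We use induction on $\varphi$. Atomic formulae and negation are immediate. For a conjunction we expand the tree twice and join the lists of $\mathsf U$-properties. The quantifiers $\exists$ and $\exists_{\mathsf{fin}}$ are MSO-definable and do not affect the sets $P^{A_j}$.

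In the two remaining cases, let $\psi$ be the MSO formula obtained for the quantified subformula, and let $q$ be its rank. We write $T$ for the tree already expanded for that subformula. By the syntactic restriction, all parameters of $\psi$ are finite sets or bundles.

*The case $\exists_{\mathsf{bun}}P$.* Mark the sets from Lemma 4.2 for all signatures and all $q$-types. The formula $\varphi^*$ guesses a bundle $P$ and sub-bundles $P_1,\dots,P_k$, and asserts $\psi$ with $P_j$ in place of $P^{A_j}$. It also requires each branch $\pi$ of $P$, with $J=\{j\mid\pi\subseteq P_j\}$, to satisfy one of two conditions:

- $\pi$ is a branch of a free bundle variable $P'$ of $\varphi$, and $J=\{j\mid\pi\subseteq P'^{A_j}\}$; or
- there is $v\in\pi$ whose subtree meets no other branch of $P$ and no free variable of $\varphi$, and $v$ is marked for $J$ and the type of $\pi$ at $v$.

A witness for $\varphi$ satisfies these conditions with $P_j=P^{A_j}$. Conversely, suppose that they hold. Replace each branch of the second kind by a branch through its node $v$ that has the same type at $v$ and has signature $J$. These nodes are pairwise incomparable, so $\psi$ remains true by Fact 2.2(a). After the replacement $P_j=P^{A_j}$ for all $j$.

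*The case $\mathsf UF$.* For every $q$-type, mark the nodes $w$ at which it is *large*, meaning that it is the type of $(T{\restriction}w,F)$ for arbitrarily large finite $F$. This is possible by Lemma 4.1.

Fix a branch $\pi$. A *pair* is $(z,R)$, where $z\in\pi$ and $R$ is a set of $q$-types. Let $\mathcal F(z,R)$ consist of the finite subsets $F$ of the subtree of $z$ such that $(T{\restriction}z,\pi{\restriction}z,F{\restriction}z)$ has its type in $R$.

Let $z'\in\pi$ be below $z$. Restrict the members of $\mathcal F(z,R)$ to the subtree of $z'$, and let $R'$ be the set of their types at $z'$. By Fact 2.2(a), these restrictions form exactly $\mathcal F(z',R')$. We say that $(z',R')$ *follows* $(z,R)$.

Two pairs are *equivalent* if some pair follows both. Each pair has exactly one follower at every later node, and following is transitive. So this is an equivalence relation. It has at most $K$ classes, where $K$ is the number of possible sets $R$: among $K+1$ pairs, two have the same follower at a common later node.

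Call a pair *clean* if, for every node $w\notin\pi$, the members of its family have boundedly many elements in the subtree of $w$. This is MSO-definable, since it says that no member has a large type at such a node. The family of a clean pair has unbounded sizes if and only if the family of any follower does, because only finitely many side subtrees lie between them. So equivalent clean pairs agree on unboundedness.

Order the pairs by the depth of $z$, and then by a fixed order on the sets $R$. Number the classes of clean pairs according to their least elements. For each $i\le K$, the least clean pair of the $i$-th class is MSO-definable from $\pi$. Therefore
$$B_i=\{\pi\mid\text{the $i$-th class exists, and the family of its least pair has unbounded sizes}\}$$
is a $\mathsf U$-property. We add $B_1,\dots,B_K$ to our list.

We claim that $\mathsf UF.\psi$ holds if and only if one of the following conditions holds.

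1. There is a node $w$ whose subtree meets no parameter other than $F$, and some finite $F$ satisfying $\psi$ has a large type at $w$.
2. There are a branch $\pi$ of a free bundle variable $P$, and a node $z\in\pi$, such that every parameter other than $F$ restricts at $z$ to $\emptyset$ or to $\pi{\restriction}z$. Moreover, if $R$ is the set of types at $z$ of the finite sets satisfying $\psi$, then $(z,R)$ is clean and lies in the $i$-th class, for some $i$ with $\pi\subseteq P^{B_i}$.

Both conditions are MSO-definable from the allowed parameters. Each implies $\mathsf UF.\psi$ by Fact 2.2(a).

Conversely, suppose that $\mathsf UF.\psi$ holds and condition 1 fails. Take a depth at which the finite parameters have ended and the distinct branches of the bundles have separated. The sets satisfying $\psi$ have unboundedly many elements below some node $z$ at this depth. Since condition 1 fails, $z$ lies on a branch of a bundle, and the pair $(z,R)$ is clean. Its family has unbounded sizes, so condition 2 holds. ∎

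*Proof of Theorem 1.1.* For a sentence, Lemma 4.3 produces an MSO sentence and a tree in $\mathcal S_n$. The MSO theory of this tree is decidable. ∎

## 5. Unsafe schemes

We now prove Theorem 1.2. Let $\bot$ be the tree with a blank letter in every node, and write $a\langle K\rangle$ for $a\langle K,\bot\rangle$. The number $0$ is represented by $\bot$, and $x+1$ by $a\langle x\rangle$. We also use letters $\mathsf{or}$, $\mathsf{chk}$ and $\#$.

The sentence $\Phi$ says that there is a branch $\pi$ with infinitely many $\#$ such that
$$\neg\,\mathsf UF.\ \text{($F$ consists of $a$-labeled nodes in the first subtree of one $\mathsf{chk}$-labeled node of $\pi$).}$$
In our trees, the first subtree of a $\mathsf{chk}$-labeled node is a number, which we say is *checked*. So $\Phi$ asks for a branch with infinitely many $\#$ on which the checked numbers are bounded.

We reduce from the halting problem for two-counter machines [Min67]. A machine $M$ has an initial state $q_0$, a halting state, and transitions labeled by $c_i{+}{=}1$, $c_i{-}{=}1$, or $c_i=0$, for $i\in\{1,2\}$. A run starts with both counters zero and keeps them nonnegative.

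A scheme cannot compare or decrement numbers of sort $\mathsf o$. Instead, it guesses where a number $x$ lies in an increasing table. It then restarts the simulation recursively, with the guessed entry replaced by $x$. If the guessed entry was smaller than $x$, the table grows lexicographically. With bounded numbers this can happen only boundedly many times in a row.

**The scheme.** The variables $s,t,k,x,x_i,y_i$ have sort $\mathsf o$, and $f,r,r',z$ have sort $\mathsf o\to\mathsf o\to\mathsf o$. The starting nonterminal is $S$, and the rules are
$$\begin{aligned}
S&=\mathit{Loop}\,(\lambda L\,Z\,s\,t\,k.\,k),\\
\mathit{Loop}\,R&=R\,(\lambda x\,f.\bot)\,(\lambda r.r)\,\bot\,\bot\,\big(\#\langle \mathit{Loop}\,(\mathit{Add}\,R)\rangle\big),\\
\mathit{Add}\,R\,L\,Z\,s\,t\,k&=\mathsf{chk}\big\langle t,\ \mathsf{or}\langle \mathit{Add}\,R\,L'\,(\lambda r'.z)\,t\,(a\langle t\rangle)\,k,\ \ \mathit{Sim}_{q_0}\,L'\,z\,\bot\,t\,\bot\,t\,k\rangle\big\rangle .
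\end{aligned}$$
The last rule uses the abbreviations
$$r=R\,L\,Z\,s,\qquad z=Z\,r,\qquad L'=\lambda x\,f.\ \mathsf{or}\langle L\,x\,f,\ r\,x\,(f\,s\,t)\rangle .$$
For every state $q$ of $M$ there is a rule
$$\mathit{Sim}_q\,L\,z\,x_1\,y_1\,x_2\,y_2\,k=L\,x_1\,(\lambda x_1^-x_1^0.\ L\,y_1\,(\lambda y_1^-y_1^0.\ L\,x_2\,(\lambda x_2^-x_2^0.\ L\,y_2\,(\lambda y_2^-y_2^0.\ K_q)))).$$
If $q$ is the halting state, then $K_q=k$. Otherwise $K_q$ is a choice, made with $\mathsf{or}$, among terms for the transitions $q\to q'$, and it is $\bot$ if there are none. For the first counter these terms are
$$\begin{aligned}
c_1{+}{=}1&:\quad \mathit{Sim}_{q'}\,L\,z\,(a\langle x_1^0\rangle)\,y_1^-\,x_2\,y_2\,k,\\
c_1{-}{=}1&:\quad \mathit{Sim}_{q'}\,L\,z\,x_1^-\,(a\langle y_1^0\rangle)\,x_2\,y_2\,k,\\
c_1=0&:\quad z\,x_1\,(\mathit{Sim}_{q'}\,L\,z\,x_1\,y_1\,x_2\,y_2\,k).
\end{aligned}$$
The second counter is treated symmetrically. The variables $L$ and $Z$ have order 2, $R$ has order 3, and the scheme has order 4. It is unsafe, because $L'$ contains the ground variables $s$ and $t$.

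**Its branches.** The scheme is a nondeterministic recursive program in continuation-passing style, with $k$ as the return address. We describe the program directly. A *table* is a sequence of entries $(t_0,m_0),\dots,(t_n,m_n)$, where $t_j$ is a *value* and $m_j$ is a *fuel*. We put $t_{-1}=0$.

- The call $\mathrm{add}(\tau,t,m)$, for a table $\tau$, returns at once if $m=0$. Otherwise it checks $t$ and appends $(t,m-1)$ to $\tau$, obtaining $\tau'$. Then it either calls $\mathrm{add}(\tau',t+1,m)$, or runs a *simulation* with table $\tau'$.
- A *challenge* of entry $j$ with a number $x$ is the call $\mathrm{add}(\tau_{<j},x,m_j)$, where $\tau_{<j}$ consists of the entries before the $j$-th.
- A *lookup* of $x$ chooses an entry $j$ and challenges it with $x$. After the challenge returns, it yields $x^-=t_{j-1}$ and $x^0=t_j$.
- A simulation starts with $x_i=0$ and $y_i=t_n$. In each state it looks up all four registers. Then it returns if the state is halting, and otherwise performs a transition as above. A zero test of $c_i$ challenges entry $0$ with $x_i$.

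The correspondence with the scheme is as follows. The term $\mathit{Add}^m(\lambda L\,Z\,s\,t\,k.k)$ implements $\mathrm{add}(\cdot,\cdot,m)$. A table is represented by its lookup function $L$, its last value $s$, and $Z$. The term $r$ challenges the entry being appended. The term $z$ challenges entry $0$, because $Z$ is the identity for the empty table and is constant afterwards.

For $m=0,1,2,\dots$, *round* $m$ calls $\mathrm{add}(\text{empty table},0,m)$ and then emits $\#$. The branches with infinitely many $\#$ are exactly the executions in which every round terminates.

**Lemma 5.1.** *The generated tree satisfies $\Phi$ if and only if $M$ has a halting run.*

*Proof.* Suppose that $M$ has a halting run with counters at most $n$. We always extend the table until its values are $0,\dots,n$. Every simulation follows the halting run, keeping $x_i=c_i$ and $y_i=n-c_i$. A lookup of $x$ chooses $j=x$.

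Every challenge of entry $j$ then uses the number $j$, so the inner call can rebuild the same values. The fuels of an inner simulation agree with the outer ones before position $j$, and are smaller at position $j$. Each simulation makes finitely many challenges. By induction on the lexicographic order on $\mathbb N^{n+1}$, every call returns. All checked numbers are at most $n$, so $\Phi$ holds.

Conversely, suppose that every round terminates and all checked numbers are at most $N$. Consider round $m=2^{N+1}+2$. Its first simulation has strictly increasing values, and all its fuels are $m-1$. Call a challenge of entry $j$ with $x$ *violating* if $x>t_j$.

Suppose that a simulation has strictly increasing values and positive fuels, and makes a violating challenge. This challenge returns, so it runs an inner simulation. The values of that simulation are $t_0,\dots,t_{j-1},x,x+1,\dots$, up to some length. This sequence is strictly increasing and lexicographically greater than the previous one. The least fuel drops by at most one.

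All values in tables have been checked, and there are at most $2^{N+1}$ strictly increasing sequences over $\{0,\dots,N\}$. By repeating the above step, we reach a terminating simulation that has values $t_0<\dots<t_n$ and makes no violating challenge itself.

We show that this simulation follows a run of $M$. Let $\iota(x)$ be the number of indices $j\in\{0,\dots,n\}$ with $t_j<x$. Let $c_i\in\mathbb Z$ be the net effect on the $i$-th counter of the transitions simulated so far. We claim that
$$\iota(x_i)\ge c_i\qquad\text{and}\qquad\iota(y_i)\ge n-c_i .$$
This holds initially. A lookup of $x$ chooses $j$ with $x\le t_j$, so $\iota(x)\le j\le n$. Its results satisfy $\iota(x^-)\ge j-1$ and $\iota(x^0+1)=j+1$. Hence every transition preserves the claim.

The register $y_i$ is looked up in every state, so $n-c_i\le\iota(y_i)\le n$, which gives $c_i\ge0$. At a zero test we have $x_i\le t_0$, which gives $c_i\le\iota(x_i)=0$. Thus the simulation follows a run of $M$. Since it terminates, this run is halting. ∎

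This proves Theorem 1.2.

## 6. Other families of parameters

In this section we prove Theorem 1.3. Let $\mathcal C$ be defined by an MSO formula of rank $q$. The *type of $X$ at $u$* is the $q$-type of the unlabeled tree with the set $X{\restriction}u$. A type is *rigid* if exactly one set has it. The rigid types can be computed, and the set having a given rigid type is MSO-definable.

Let $D(X)$ be the set of nodes at which the type of $X$ is not rigid. It is MSO-definable from $X$, and it is prefix-closed by Fact 2.2(a).

**Lemma 6.1.** *Suppose that $\mathcal C$ shatters no infinite set. Then for every $X\in\mathcal C$, the branches contained in $D(X)$ form a bundle $P_X$. Moreover, one can compute an MSO formula $\delta(Z,P,\bar F)$ such that every $X\in\mathcal C$ is the unique solution of $\delta(Z,P_X,\bar F)$, for some tuple $\bar F$ of finite sets.*

*Proof.* Suppose that $D(X)$ contains an infinite antichain. At each of its nodes there are two different sets of the type that $X$ has there; choose a node on which they differ. By Fact 2.2(a), we can choose between the two sets independently in all these subtrees, and stay in $\mathcal C$. So the chosen nodes are shattered, a contradiction.

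It follows that $D(X)$ has finitely many branching nodes. Hence there is a depth $d$ such that, at each node of depth $d$, the restriction of $D(X)$ is either empty or a single branch.

Consider a type $\sigma$ that occurs at some node in some member of $\mathcal C$, and a set $Y$ of type $\sigma$ such that $D(Y)$ is a branch $\pi$. The *code* of $Y$ is an infinite word. For each node of $\pi$, it says whether this node is in $Y$, and gives the rigid type of $Y$ at its child outside $\pi$. The branch and the code determine $Y$. By Fact 2.2(b), the pairs consisting of such a branch and such a code are recognized by a Büchi automaton. Let $K_\sigma$ be its number of states.

We claim that, for fixed $\pi$ and $\sigma$, there are at most $K_\sigma$ codes up to finite differences. Otherwise take $K_\sigma+1$ codes that pairwise differ infinitely often, with accepting runs. Two of the runs are in the same state at infinitely many positions. Cut at some of these positions, so that in every block after the first the two codes differ and both runs visit an accepting state.

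In each such block we may then use either code, and always obtain a set of type $\sigma$. In each block choose a node on which the two sets differ. Substituting the mixed sets into a member of $\mathcal C$, we shatter an infinite set. This proves the claim.

Let $K=\sum_\sigma K_\sigma$. Consider the relation between $\pi$ and $K$-tuples of words which says that every code for $\pi$ ultimately agrees with a word of the tuple. It is $\omega$-regular and total. Every $\omega$-regular relation effectively contains an $\omega$-regular function with the same domain [Sie75]. So we obtain MSO-definable functions $f_1,\dots,f_K$ such that every code for $\pi$ ultimately agrees with some $f_i(\pi)$.

We can now describe $X\in\mathcal C$. For each branch $\pi$ of $P_X$, record its node $u$ of depth $d$. Record also an index $i$ such that the code of $X{\restriction}u$ ultimately agrees with $f_i(\pi{\restriction}u)$. Choose a depth $d'\ge d$ from which all these agreements hold. Record the nodes of depth $d'$, the part of $X$ above them, and the rigid types of $X$ at those of them outside $P_X$.

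These data form a tuple of finite sets of a fixed length. Membership in $X$ is MSO-definable from this tuple and $P_X$. ∎

*Proof of Theorem 1.3.* A family that shatters an infinite set is uncountable, so exactly one case holds. Shattering an infinite set is expressible in MSO, and countability is decidable [Niw91]. Thus the case can be determined.

*Case 1.* By Niwiński's theorem [Niw91], for a countable MSO-definable family one can compute finitely many regular sets with the following property: every member of the family restricts to one of them at each node of some finite maximal antichain. Thus every member of $\mathcal C$ is MSO-definable, by a single formula, from a tuple of finite sets of a fixed length.

Replace each quantifier $\exists_{\mathcal C}P$ by quantifiers over such a tuple, requiring that the tuple defines a unique set and that this set is in $\mathcal C$. Replace the atomic formulae involving $P$ by the corresponding MSO formulae. The result is a sentence of MSO+U$^{\mathsf{fin}}$, for which model checking is decidable on all schemes [Par20, Theorem 1.1].

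*Case 2.* The same replacement, using Lemma 6.1, gives a sentence of MSO+U$^{\mathsf{bun}}$. So Theorem 1.1 gives decidability for safe schemes.

For undecidability, let $B$ be the set of branches contained in $D(X)$ for some $X\in\mathcal C$. This set is $\omega$-regular. It is uncountable, since by Lemma 6.1 a countable $B$ would make $\mathcal C$ countable.

Write $B$ as a finite union of languages $UV^\omega$. In some nonempty one, $V$ contains two noncommuting words $x,y$, since otherwise $B$ would be countable. So $B$ contains $u\{v_1,v_2\}^\omega$ for some word $u$, where $v_1=xy$ and $v_2=yx$ are different words of equal length.

Every branch in $B$ is the unique branch of some $D(X)$ through some node. Hence MSO+U$^{\mathcal C}$ can quantify over the branches in $u\{v_1,v_2\}^\omega$ and use them as parameters of $\mathsf U$.

Now modify the scheme from Section 5, so that its node $i_1\cdots i_l$ is placed at $uv_{i_1}\cdots v_{i_l}$ and all other nodes get a dummy letter. This replaces node constructors by fixed contexts and does not change the order. The image is MSO-definable, so $\Phi$ translates into a sentence of MSO+U$^{\mathcal C}$. Lemma 5.1 gives undecidability.

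*Case 3.* Being an infinite set shattered by $\mathcal C$ is an MSO property. By Rabin's basis theorem [Rab72], some such set is regular. By pumping, it contains a set $S=\{uv^iw\mid i\in\mathbb N\}$ with $v$ nonempty. Both $S$ and its order by $i$ are MSO-definable.

Every subset of $S$ has the form $P\cap S$ with $P\in\mathcal C$. So we can translate any MSO+U sentence about $(\mathbb N,<)$, using $\exists_{\mathcal C}$ for the set quantifiers and restricting $\mathsf U$ to subsets of $S$. The translation obeys our syntactic restriction. Undecidability follows from [BPT16]. ∎

## 7. Extensions

Our proof also gives logical reflection, with no increase in the order.

**Theorem 7.1.** *Given a formula $\varphi(x)$ of MSO+U$^{\mathsf{bun}}$ with one free node variable, and a safe scheme of order $n$, one can construct a safe scheme of order at most $n$ that generates the same tree with the nodes satisfying $\varphi$ marked. The formula may also use atomic predicates $t(y)<\infty$, for two-way B-automata $t$.*

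*Proof.* Mark the additional predicates using Lemma 3.2. Then apply Lemma 4.3 and Fact 2.1(b). ∎

The undecidability result persists for properties that look only at the labels on the branch.

**Theorem 7.2.** *Consider the question whether the tree generated by a given scheme has a branch with infinitely many letters $\#$, on which the blocks of consecutive letters $a$ have bounded length. This question is decidable for safe schemes, and undecidable for schemes of order 5.*

*Proof.* The first claim follows from Theorem 1.1. For the second, give numbers the sort $\mathsf o\to\mathsf o$ in the scheme of Section 5. Zero becomes $\lambda k.k$, the successor of $t$ becomes $\lambda k.a\langle t\,k\rangle$, and $\mathsf{chk}\langle t,K\rangle$ becomes $\mathsf{chk}\langle t\,K\rangle$. Every checked number now appears on the branch as a block of letters $a$. The order increases by one, and the proof of Lemma 5.1 is unchanged. ∎

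Our results leave three questions unanswered. First, they do not cover WMSO+UP on unsafe schemes of orders 2 and 3. Second, Lemma 4.3 needs the assumption that bundle quantifiers have no free unrestricted set variables, and we do not know whether Theorem 1.1 holds without it. Removing it would allow one to express the existence of winning strategies in games with WMSO+U winning conditions on higher-order pushdown graphs. Third, we have not treated the tuple quantifier of [BP24] with branches as parameters, which seems to require teeth that branch.
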